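\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\hcL}{\hat{\mathcal L}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{ADMM for Deep Sigmoid Nets:\\ Arbitrary Regularization and Sharp Penalty Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Lin, Yao and Zhou proved that their alternating direction method of multipliers (ADMM) for deep sigmoid nets converges to a Karush--Kuhn--Tucker (KKT) point when the regularization parameter $\lambda$ is very large. Under the hypotheses of their proof, the output of the limiting network has less than one percent of the norm of the labels. In this paper, we prove that the same algorithm converges for \emph{every} $\lambda>0$, from arbitrary initial weights, with explicit penalty parameters. The sample size, the widths and the data enter our conditions only through the initial objective value. The squared gradient at the last iterate is of order $\mathcal O(k^{-1-\delta})$ for some $\delta>0$. We also prove a matching lower bound. For a fixed sigmoid net with $N$ layers and normalized data, the penalty parameter that layer $j$ needs in the worst case to keep global minimizers stable has exact order $\lambda^{-(N-j)}$ as $\lambda\to0$. Finally, we give a two-sample problem on which the algorithm with unit penalty parameters fails to converge.
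\end{abstract}

\section{Introduction}

Deep neural networks are usually trained by gradient methods, which pass an error signal through all layers by the chain rule. With sigmoid-type activations, this signal is easily lost to saturation. An alternative is to treat the response of each layer as a variable and the forward pass as a system of constraints, so that training splits into small layerwise problems \cite{CW14,Taylor16}. The alternating direction method of multipliers (ADMM) is a natural solver for this formulation. Its analysis is difficult, because the constraints are nonlinear and couple many blocks of variables.

Zeng, Lin, Yao and Zhou \cite{ZLYZ21} designed an ADMM that enforces all of these constraints and has closed-form updates. Their main theorem gives convergence to a Karush--Kuhn--Tucker (KKT) point, with an averaged squared gradient of order $\mathcal O(1/k)$. It requires the regularization parameter $\lambda$ to be exponentially large in the depth $N$. It also requires the penalty parameters $\beta_i$ to grow by a factor of order $\sqrt{Nnd}$ per hidden layer, where $n$ is the sample size and $d$ is the width. Their experiments, however, use values such as $\lambda=10^{-6}$ and $\beta_i=1$. The gap matters: for the values of $\lambda$ covered by their proof, the limiting network fits the data hardly better than the zero function (Remark 1 below).

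We ask which of these requirements belong to the algorithm and which belong only to its analysis. Our contributions are as follows.

$\bullet$ {\bf Convergence for every regularization:} The restriction on $\lambda$ can be removed without changing the algorithm. If the initial objective value is at most $E$, it suffices for the sigmoid activation that $\beta_N\ge1$ and $\beta_i\ge\max\{32E,\,2^{13}E\beta_{i+1}/\lambda\}$ for $i<N$. The whole sequence then converges, with a last-iterate rate faster than $\mathcal O(1/k)$ (Theorem \ref{thm:main}).

$\bullet$ {\bf Sharp penalty parameters:} For normalized data, these conditions allow $\beta_j$ of order $\lambda^{-(N-j)}$. This order cannot be lowered in any single layer, whatever is chosen in the other layers. Otherwise there is a data set on which every global minimizer is unstable (Theorem \ref{thm:lower}).

$\bullet$ {\bf Failure of unit penalties:} For every $\lambda<1$, there is a problem with one hidden layer on which the algorithm with $\beta_1=\beta_2=1$ does not converge (Theorem \ref{thm:div}).

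Section \ref{sec:admm} recalls the algorithm and states the results. Section \ref{sec:related} compares them with earlier work and explains the ideas of the proofs, which are given in the appendices.

{\bf Notations:} We write $\|\cdot\|$ for the Frobenius norm of a matrix or of a tuple of matrices, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbol $\odot$ is the entrywise product, and $\Delta A^k:=A^k-A^{k-1}$. Activations act entrywise.

\section{ADMM for Deep Sigmoid Nets}\label{sec:admm}

Let $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_N\times n}$ be the inputs and labels, where $N\ge2$. For weights $W=(W_1,\dots,W_N)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, the training objective is
\[
F(W):=\tfrac12\|\Phi(W)-Y\|^2+\tfrac\lambda2\|W\|^2,\qquad
\Phi(W):=W_N\sigma(W_{N-1}\cdots\sigma(W_1X)).
\]

\begin{assumption}\label{ass}
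The activation $\sigma\in C^2(\mathbb R)$ is real analytic or semialgebraic. It satisfies $|\sigma|\le L_0$, $|\sigma'|\le L_1$ and $|\sigma''|\le L_2$ for positive constants $L_0,L_1,L_2$.
\end{assumption}

This assumption is in force throughout. Put $\kappa:=\max\{1,\,L_1^2+L_2(2L_0+1)\}$. For the sigmoid $\sigma(t)=1/(1+e^{-t})$ we use the constants $L_0=1$ and $L_1=L_2=1/4$ of \cite{ZLYZ21}, so that $\kappa=1$.

\subsection{The algorithm}

Let $V_0:=X$, let $\sigma_i:=\sigma$ for $i<N$, and let $\sigma_N$ be the identity. Minimizing $F$ is equivalent to minimizing
\[
f(W,V):=\tfrac12\|V_N-Y\|^2+\tfrac\lambda2\|W\|^2
\quad\text{subject to}\quad R_i:=\sigma_i(W_iV_{i-1})-V_i=0,\quad 1\le i\le N.
\]
For $\cQ=(W,V,\Lambda)$ and penalty parameters $\beta_i>0$, the augmented Lagrangian is
\[
\cL(\cQ):=f(W,V)+\sum_{i=1}^N\Big(\langle\Lambda_i,R_i\rangle+\frac{\beta_i}2\|R_i\|^2\Big).
\]
Its critical points are the KKT points. With $G_i:=\Lambda_i\odot\sigma_i'(W_iV_{i-1})$, they are characterized by
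\begin{equation}\label{eq:kkt}
R_i=0,\quad \lambda W_i=-G_iV_{i-1}^T\quad(i\le N),\qquad
\Lambda_j=W_{j+1}^TG_{j+1}\quad(j<N),\qquad \Lambda_N=V_N-Y.
\end{equation}
The forward and backward passes put them in bijection with the stationary points of $F$.

At iteration $k$, set $B_i^{k-1}:=V_i^{k-1}-\Lambda_i^{k-1}/\beta_i$ and $H_i^k(Z):=\frac12\|\sigma_i(Z)-B_i^{k-1}\|^2$. The gradient of $H_i^k$ is Lipschitz with constant
\[
\tau_i^k:=L_1^2+L_2\big(L_0+\|B_i^{k-1}\|_{\max}\big)\quad(i<N),\qquad \tau_N^k:=1.
\]
Hence $H_i^k(Z)$ is majorized by its local linear approximation
\[
\hat H_i^k(Z;Z'):=H_i^k(Z')+\langle\nabla H_i^k(Z'),Z-Z'\rangle+\tfrac12\tau_i^k\|Z-Z'\|^2,
\]
which is exact for $i=N$. The updates, in order, are
\begin{equation}\label{eq:alg}
\begin{aligned}
W_i^k&=\argmin_{W_i}\Big\{\tfrac\lambda2\|W_i\|^2+\beta_i\hat H_i^k(W_iV_{i-1}^{k-1};W_i^{k-1}V_{i-1}^{k-1})\Big\},\qquad i=N,\dots,1,\\
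V_j^k&=\argmin_{V_j}\Big\{\tfrac{\beta_j}2\|\sigma(W_j^kV_{j-1}^k)+\Lambda_j^{k-1}/\beta_j-V_j\|^2\\
&\hspace{24mm}+\beta_{j+1}\hat H_{j+1}^k(W_{j+1}^kV_j;W_{j+1}^kV_j^{k-1})\Big\},\qquad j=1,\dots,N-1,\\
V_N^k&=\argmin_{V_N}\Big\{\tfrac12\|V_N-Y\|^2+\tfrac{\beta_N}2\|W_N^kV_{N-1}^k+\Lambda_N^{k-1}/\beta_N-V_N\|^2\Big\},\\
\Lambda_i^k&=\Lambda_i^{k-1}+\beta_iR_i^k,\qquad i=1,\dots,N,
\end{aligned}
\end{equation}
where $R_i^k$ is the residual at $(W^k,V^k)$. This is exactly Algorithm 1 of \cite{ZLYZ21}, in whose notation $h_i^k=\mu_{i-1}^k=2\tau_i^k$ for the hidden layers. The \emph{standard initialization} takes any $W^0$, computes $V^0$ by the forward pass, and sets $\Lambda^0=0$.

\subsection{Convergence for every regularization parameter}

Define
\begin{equation}\label{eq:energy}
S(\cQ):=\sum_{i=1}^N\frac{\|\Lambda_i\|^2}{2\beta_i},\qquad
\cE(\cQ):=\cL(\cQ)+S(\cQ)=f(W,V)+\sum_{i=1}^N\frac{\beta_i}2\Big\|R_i+\frac{\Lambda_i}{\beta_i}\Big\|^2.
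\end{equation}
Call $\cQ^0$ \emph{$E$-admissible} if $\cE(\cQ^0)+S(\cQ^0)\le E$. For the standard initialization this means simply $F(W^0)\le E$. Call a KKT point $\cQ^*$ \emph{stable} if, for every neighborhood of $\cQ^*$, all sequences \eqref{eq:alg} with $\cQ^0$ close enough to $\cQ^*$ remain in that neighborhood.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $E>0$ be arbitrary, and suppose that
\begin{equation}\label{eq:beta}
\beta_N\ge1,\qquad \beta_i\ge\max\Big\{32E,\ \frac{2^{13}\kappa E}{\lambda}\,\beta_{i+1}\Big\},\quad i=1,\dots,N-1.
\end{equation}
Let $\{\cQ^k\}$ be generated by \eqref{eq:alg} from an $E$-admissible point. Then:
\begin{enumerate}
\item[(a)] $\sum_k\|\Delta\cQ^k\|<\infty$, and $\cQ^k$ converges to a KKT point $\cQ^*$. In particular, $\nabla F(W^*)=0$ and $\cL(\cQ^k)\to F(W^*)$.
\item[(b)] $\sum_{k\ge2}\big(\frac\lambda2\|\Delta W^k\|^2+\sum_{i<N}\beta_i\|R_i^k\|^2\big)\le12E$.
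\item[(c)] $\|\nabla\cL(\cQ^k)\|^2+\|\nabla F(W^k)\|^2=\mathcal O(k^{-1-\delta})$ for some $\delta>0$. If $\nabla^2F(W^*)$ is nonsingular, then $\|\cQ^k-\cQ^*\|=\mathcal O(q^k)$ for some $q\in(0,1)$.
\item[(d)] If $\min F\le E/4$, then every KKT point whose weights minimize $F$ globally is stable.
\end{enumerate}
\end{theorem}

For any initial weights, one forward pass gives a valid $E$, and \eqref{eq:beta} then gives the penalty parameters. No normalization of the data and no relation between $N$, $n$ and the widths is needed. Part (c) makes the squared gradients summable, so it implies the averaged $\mathcal O(1/k)$ rate of \cite{ZLYZ21}. Unlike the bound in (b), the constants in (c), including $\delta$, depend on the problem and on the sequence.

{\bf Remark 1: The range of $\lambda$ covered previously.} The main theorem of \cite{ZLYZ21} is deduced from a general theorem in their Appendix B. In their notation, its hypotheses include $\beta_N\ge3.5$ and $\lambda\ge12\beta_NC_3^2\gamma^{2N-4}$, where $C_3\gamma^{N-2}\ge2L_0\sqrt{nd_{N-1}}$. Thus $\lambda\ge168L_0^2nd_{N-1}$. At a KKT point, \eqref{eq:kkt} gives
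\[
\Phi(W)=YV_{N-1}^T(\lambda I+V_{N-1}V_{N-1}^T)^{-1}V_{N-1},\qquad \|V_{N-1}\|_2^2\le L_0^2nd_{N-1}.
\]
Every limit covered by that proof therefore has $\|\Phi(W^*)\|\le\|Y\|/169$. For such large $\lambda$, the conditions of \cite{ZLYZ21} do allow some penalty parameters that \eqref{eq:beta} excludes.

\subsection{Necessity of large penalty parameters}

Consider the sigmoid activation with $\|Y\|=1$ and $\lambda\le1$. Since $\min F\le F(0)=1/2$, Theorem \ref{thm:main} with $E=2$ shows that the choice
\begin{equation}\label{eq:schedule}
\beta_j=(2^{14}/\lambda)^{N-j},\qquad j=1,\dots,N,
\end{equation}
makes all global minimizers stable, for all data and all widths. The next theorem shows that none of the exponents for the hidden layers can be reduced.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be the sigmoid. Fix $N\ge2$, $d_0=2$, $d_N=1$ and hidden widths $d_1,\dots,d_{N-1}\ge3$. There are $c,\lambda_0>0$, depending only on this architecture, such that for each $\lambda\in(0,\lambda_0]$ there is a data set with $n=3$ and $\|X\|=\|Y\|=1$ having the following properties.
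\begin{enumerate}
\item[(a)] $\min F\le13/36$, whereas $F\ge16/36$ for every network with constant output.
\item[(b)] For arbitrary $\beta_1,\dots,\beta_N>0$, if some KKT point with $F(W)\le15/36$ is stable, then
\[
\beta_j\ge c\,\lambda^{-(N-j)}\qquad\text{for all }j=1,\dots,N-1.
\]
\end{enumerate}
\end{theorem}

Thus one penalty parameter that is too small destabilizes every KKT point within $1/18$ of the optimal value. With one hidden layer, we can also exclude convergence to any other point.

\begin{theorem}\label{thm:div}
Let $\sigma$ be the sigmoid, $N=n=d_1=2$ and $d_0=d_2=1$. Let $\lambda>0$, $\beta_2=1$ and $0<\beta_1<1/\lambda$. Put $\nu:=(1,-1)^T/\sqrt2$, $X:=x\nu^T$ and $Y:=\nu^T$. If $x>0$ is small enough, then for every $a$ with $0<|a|\le1$, the sequence \eqref{eq:alg} with the standard initialization from $W^0=(a\nu,0)$ does not converge.
\end{theorem}

{\bf Remark 2: Extent of the sharpness.} In Theorem \ref{thm:div} we have $F(W^0)=(1+\lambda a^2)/2$. Taking $a$ and $\lambda$ small shows that the constant $2^{13}$ in \eqref{eq:beta}, which we have not optimized, cannot be replaced by a number below $2$. Theorem \ref{thm:lower} determines the necessary size of each $\beta_j$ for a fixed architecture. It does not decide whether a condition on the ratios $\beta_j/\beta_{j+1}$ is still needed when all the parameters are much larger. Both theorems concern worst-case data, so they are consistent with the good performance of $\beta_i=1$ reported in \cite{ZLYZ21}.

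\section{Related Work and Discussions}\label{sec:related}

\subsection{Convergence of ADMM with nonlinear constraints}

Much of the theory of nonconvex ADMM uses a last block that enters the constraints linearly and controls the entire multiplier. This covers linear constraints \cite{WYZ19}, multiaffine constraints \cite{GGC20}, and constraints of the form $\phi(x)+By=0$ \cite{HP22}. As explained in \cite{ZLYZ21}, a deep net has no such block. The recent fixed-penalty theory of Lin, Yang, Chen and Ma \cite{LYCM26} allows a nonsmooth last block, but it treats two blocks with a linear coupling.

Several ADMM methods for neural networks avoid the difficulty by moving the nonlinear constraints into the objective as quadratic penalties \cite{WYCZ19,XLX23}. Xu, Li and Xing \cite{XLX23} obtain convergence and rates in this way without restrictions on width, depth or sample size. The limits are KKT points of a relaxed model and need not satisfy the forward equations.

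Apart from \cite{ZLYZ21}, the closest work is that of Li and Yuan \cite{LY25} on chains of constraints $x_{j+1}=\varphi(x_j)$. They also discuss an extension to optimal control, of which network training is an instance. Their ADMM adds proximal terms and solves the nonlinear block problems exactly. They choose the parameters successively, from Lipschitz bounds on a compact set, and prove boundedness, stationarity of accumulation points, and a best-iterate rate $o(1/k)$. The existence of suitable penalties is therefore known for that variant. Theorem \ref{thm:main} treats the closed-form algorithm \eqref{eq:alg}, gives convergence of the whole sequence with a last-iterate rate, and has explicit thresholds whose order is optimal by Theorem \ref{thm:lower}.

On the negative side, Chen, He, Ye and Yuan \cite{CHYY16} showed through a spectral radius computation that three-block ADMM can diverge. We also study a linearized iteration. To our knowledge, no layerwise lower bound like Theorem \ref{thm:lower} was known for ADMM training.

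\subsection{Main ideas of the proofs}

From \cite{ZLYZ21} we take the one-step progress estimate, the expression of the multipliers through the $V$-updates, and the use of a Lyapunov function containing the previous increments. As in \cite{LY25}, descent and boundedness are proved in a single induction. The quadratic last block lets us reach $\beta_N=1$; such a block was used for a similar purpose in \cite{LMZ18}. The final passage to convergence, rates and stability follows \cite{AB09,ABS13}.

What removes the restriction on $\lambda$ is the way the iterates are bounded. In \cite{ZLYZ21}, each update is shown to map a fixed ball into itself, which forces $\lambda$ to dominate the penalties. We use instead the sum of squares $\cE$ in \eqref{eq:energy}, which decreases during the primal updates. A bound $\cE=\mathcal O(E)$ gives $\|W\|^2=\mathcal O(E/\lambda)$ and $\|\Lambda_i\|^2=\mathcal O(\beta_iE)$. We then measure increments through the pre-activations $W_iV_{i-1}$, in the norms in which the algorithm makes progress. This eliminates all factors involving $n$, the widths and $X$.

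For the lower bound, the other penalty parameters are arbitrary and the eigenvalues of the linearized iteration are not accessible. Its \emph{trace} is accessible, and it shows that stability forces $\lambda\beta_j\ge c\|G_{j+1}\|_2^2$ whenever $V_j$ has linearly dependent rows. We then construct data on which every good fit has a large back-propagated error $G_{j+1}$.

\appendix

\section{Preliminaries}

Each primal update in \eqref{eq:alg} minimizes a strongly convex quadratic that, up to an additive constant, majorizes $\cL$ in the block and is tangent to it at the current point. The update of a block $x_b$ therefore has the form
\begin{equation}\label{eq:precond}
x_b\leftarrow x_b-\mathsf D_b^{-1}\nabla_b\cL(\text{current point}).
\end{equation}
For the blocks $W_i$, $V_j$ $(j<N)$ and $V_N$, the quadratic forms of $\mathsf D_b$ are, respectively,
\begin{equation}\label{eq:metric}
\lambda\|w\|^2+\beta_i\tau_i^k\|wV_{i-1}^{k-1}\|^2,\qquad
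\beta_j\|v\|^2+\beta_{j+1}\tau_{j+1}^k\|W_{j+1}^kv\|^2,\qquad (1+\beta_N)\|v\|^2.
\end{equation}
In particular, the iteration map is continuous, and its fixed points are the KKT points.

For $k\ge1$ put
\[
Z_i^k:=W_i^kV_{i-1}^{k-1},\qquad P_i^k:=(\Delta W_i^k)V_{i-1}^{k-1},\qquad T_i^k:=W_i^k\Delta V_{i-1}^k,
\]
so that $T_1^k=0$, and let $G_i^k:=\beta_i\big(\nabla H_i^k(Z_i^k)+\tau_i^kT_i^k\big)$. The optimality conditions of the $V$-updates, combined with the multiplier updates, read
\begin{equation}\label{eq:dual}
\Lambda_j^k=(W_{j+1}^k)^TG_{j+1}^k\quad(j<N),\qquad \Lambda_N^k=V_N^k-Y,\qquad k\ge1.
\end{equation}

By Assumption \ref{ass}, $\cL$ is $C^2$ and is real analytic or semialgebraic. It thus satisfies the {\L}ojasiewicz inequality \cite[Theorem 3.1]{BDL07}: for each critical point $\cQ^*$ there are $C>0$, $\theta\in[1/2,1)$ and a ball $\mathcal B$ centered at $\cQ^*$ such that
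\begin{equation}\label{eq:loj}
|\cL(\cQ)-\cL(\cQ^*)|^\theta\le C\|\nabla\cL(\cQ)\|,\qquad\cQ\in\mathcal B.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

Assume the hypotheses of Theorem \ref{thm:main}. Let $\rho:=2^{13}\kappa E/\lambda$, so that $\beta_j\ge\rho\beta_{j+1}$. Write $\cL_k,\cE_k,S_k,f_k$ for values at $\cQ^k$. For $k\ge1$ define
\begin{align*}
D_k&:=\frac\lambda2\|\Delta W^k\|^2+\sum_{i=1}^N\frac{\beta_i\tau_i^k}2\big(\|P_i^k\|^2+\|T_i^k\|^2\big)+\sum_{j<N}\frac{\beta_j}2\|\Delta V_j^k\|^2,\qquad g_k:=\|\Delta V_N^k\|^2,\\
A_k&:=\sum_{j<N}\frac{\|\Delta\Lambda_j^k\|^2}{\beta_j},\qquad
\tilde A_k:=A_k+\frac{\|\Delta\Lambda_N^k\|^2}{\beta_N},\qquad
e_k:=D_k+A_k+\frac{\beta_N}2\|\Delta B_N^k\|^2.
\end{align*}

\subsection{Sufficient descent lemma}

\begin{lemma}[Sufficient descent]\label{lem:descent}
Let $\Psi_k:=\cL_k+e_k/4$. Then $\Psi_1\le6E$, and $\Psi_k\le\Psi_{k-1}-e_k/2$ for $k\ge2$. Moreover, $\cE_k\le16E$ and $S_k\le9E$ for all $k\ge0$.
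\end{lemma}

The proof rests on the next three lemmas.

\begin{lemma}[One-step progress]\label{lem:step}
For $k\ge1$,
\begin{gather}
\tfrac\lambda2\|W^k\|^2+\textstyle\sum_i\beta_iH_i^k(Z_i^k)\le\cE_{k-1},\label{eq:s1}\\
f_k+S_k+D_k+\tfrac{1+\beta_N}2g_k\le\cE_{k-1},\label{eq:s2}\\
\cL_k=f_k+S_k-S_{k-1}+\tilde A_k\le\cL_{k-1}-D_k-\tfrac{1+\beta_N}2g_k+\tilde A_k.\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
With $\Lambda^{k-1}$ fixed, each primal update decreases $\cL$, and hence $\cE$, by at least half of the form \eqref{eq:metric} evaluated at its increment. Stopping after the $W$-updates gives \eqref{eq:s1}. After all primal updates, the total decrease is at least $D_k+\frac{1+\beta_N}2g_k$. Since $R_i^k+\Lambda_i^{k-1}/\beta_i=\Lambda_i^k/\beta_i$, we have $\cE(W^k,V^k,\Lambda^{k-1})=f_k+S_k$. This proves \eqref{eq:s2}. The multiplier update increases $\cL$ by $\sum_i\langle\Delta\Lambda_i^k,R_i^k\rangle=\tilde A_k$, which gives \eqref{eq:s3}.
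\end{proof}

\begin{lemma}[Boundedness]\label{lem:bound}
If $k\ge1$ and $\cE_{k-1}\le16E$, then
\[
\tau_i^k\le\kappa,\qquad\|W^k\|^2\le\frac\rho{256\kappa},\qquad
\sum_i\frac{\|G_i^k\|^2}{\beta_i}\le128\kappa E,\qquad S_k\le9E.
\]
\end{lemma}

\begin{proof}
For $i<N$, \eqref{eq:energy} gives $\|\sigma(W_i^{k-1}V_{i-1}^{k-1})-B_i^{k-1}\|^2\le32E/\beta_i\le1$. Hence $\|B_i^{k-1}\|_{\max}\le L_0+1$ and $\tau_i^k\le\kappa$. Also $\tau_N^k=1\le\kappa$. By \eqref{eq:s1}, $\|W^k\|^2\le32E/\lambda=\rho/(256\kappa)$.

Since $|\sigma_i'|^2\le\kappa$, we have $\|\nabla H_i^k\|^2\le2\kappa H_i^k$. Thus, by \eqref{eq:s1} and \eqref{eq:s2},
\[
\sum_i\frac{\|G_i^k\|^2}{\beta_i}\le4\kappa\sum_i\Big(\beta_iH_i^k(Z_i^k)+\frac{\beta_i\tau_i^k}2\|T_i^k\|^2\Big)\le8\kappa\cE_{k-1}\le128\kappa E.
\]
Now \eqref{eq:dual} and $\beta_N\ge1$ yield
\[
\sum_{j<N}\frac{\|\Lambda_j^k\|^2}{2\beta_j}\le\frac{\|W^k\|^2}{2\rho}\cdot128\kappa E\le\frac E4,\qquad
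\frac{\|\Lambda_N^k\|^2}{2\beta_N}\le f_k.
\]
So $S_k\le f_k+E/4$. Together with $f_k+S_k\le16E$, this gives $S_k\le9E$.
\end{proof}

\begin{lemma}[Control of the dual ascent]\label{lem:dual}
If $k\ge2$ and $\cE_{k-1},\cE_{k-2}\le16E$, then $A_k\le(e_k+e_{k-1})/8$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\Delta\Lambda_{i-1}^k=(W_i^k)^T\Delta G_i^k+(\Delta W_i^k)^TG_i^{k-1}$ for $2\le i\le N$. Lemma \ref{lem:bound}, applied at $k$ and at $k-1$, gives
\begin{equation}\label{eq:A}
\begin{aligned}
A_k&\le\frac2\rho\sum_{i=2}^N\frac{\|W_i^k\|^2\|\Delta G_i^k\|^2+\|\Delta W_i^k\|^2\|G_i^{k-1}\|^2}{\beta_i}\\
&\le\frac1{128\kappa}\sum_{i=2}^N\frac{\|\Delta G_i^k\|^2}{\beta_i}+\frac\lambda{32}\|\Delta W^k\|^2.
\end{aligned}
\end{equation}
Let $Z':=W_i^{k-1}V_{i-1}^{k-1}$. Then $Z_i^k-Z'=P_i^k$, $Z'-Z_i^{k-1}=T_i^{k-1}$, and
\[
\nabla H_i^k(Z')-\nabla H_i^{k-1}(Z')=-\sigma_i'(Z')\odot\Delta B_i^{k-1}.
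\]
The Lipschitz bounds for $\nabla H_i^k$ and $\nabla H_i^{k-1}$ therefore give
\[
\beta_i^{-1}\|\Delta G_i^k\|\le\tau_i^k\|P_i^k\|+\tau_i^k\|T_i^k\|+2\tau_i^{k-1}\|T_i^{k-1}\|+\sqrt\kappa\,\|\Delta B_i^{k-1}\|.
\]
Use $\tau_i^k,\tau_i^{k-1}\le\kappa$ and the Cauchy--Schwarz inequality with the vector $(1,1,2,\sqrt2)$ to get
\[
\frac{\|\Delta G_i^k\|^2}{\beta_i}\le8\kappa\beta_i\Big(\tau_i^k\|P_i^k\|^2+\tau_i^k\|T_i^k\|^2+\tau_i^{k-1}\|T_i^{k-1}\|^2+\tfrac12\|\Delta B_i^{k-1}\|^2\Big).
\]
For $i<N$ we have $\frac{\beta_i}2\|\Delta B_i^{k-1}\|^2\le\beta_i\|\Delta V_i^{k-1}\|^2+\|\Delta\Lambda_i^{k-1}\|^2/\beta_i$. For $i=N$, the left side is itself a term of $e_{k-1}$. Summing over $i$,
\[
\sum_{i=2}^N\frac{\|\Delta G_i^k\|^2}{\beta_i}\le16\kappa\Big(e_k-\frac\lambda2\|\Delta W^k\|^2+e_{k-1}\Big).
\]
Substitution into \eqref{eq:A} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
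We have $\tilde A_1\le4S_1+4S_0$ and $e_1\le D_1+\beta_Ng_1+\tilde A_1$. By \eqref{eq:s2} and the identity in \eqref{eq:s3},
\[
\Psi_1\le\cE_0-S_0+\tfrac54\tilde A_1\le\cE_0+5S_1+4S_0\le6\cE_0+4S_0\le6E.
\]
Admissibility gives $\cE_0,S_0\le E$. Lemma \ref{lem:bound} then gives $S_1\le9E$, so $\cE_1\le\Psi_1+S_1\le16E$.

Let $k\ge2$, and assume all claims for smaller indices. By \eqref{eq:dual}, $\Delta\Lambda_N^k=\Delta V_N^k$ and $\Delta B_N^k=(1-1/\beta_N)\Delta V_N^k$. Since $\beta_N\ge1$,
\[
\frac{1+\beta_N}2g_k-\frac{\|\Delta\Lambda_N^k\|^2}{\beta_N}
=\frac{(\beta_N-1)(\beta_N+2)}{2\beta_N}g_k\ge\frac{\beta_N}2\|\Delta B_N^k\|^2.
\]
Hence \eqref{eq:s3} and Lemma \ref{lem:dual} imply
\[
\cL_k\le\cL_{k-1}-e_k+2A_k\le\cL_{k-1}-\tfrac34e_k+\tfrac14e_{k-1}.
\]
This says that $\Psi_k\le\Psi_{k-1}-e_k/2$, and so $\Psi_k\le6E$. Lemma \ref{lem:bound} gives $S_k\le9E$, and $\cE_k\le\Psi_k+S_k\le16E$ closes the induction.
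\end{proof}

\subsection{Relative error lemma}

By Lemma \ref{lem:descent} and \eqref{eq:energy}, the sequences $W^k,V_N^k,\Lambda^k,R^k$ are bounded. As $\sigma$ is bounded, so is $V^k$. These bounds are uniform over all $E$-admissible starting points. Below, $C$ denotes positive constants that do not depend on $k$ or on the starting point. Put
\[
s_k:=(e_k/4+g_k/16)^{1/2},\qquad\hcL_k:=\cL_k+s_k^2=\Psi_k+g_k/16.
\]
The extra term $g_k$ is needed because $e_k$ does not contain $\Delta V_N^k$ when $\beta_N=1$.

\begin{lemma}\label{lem:rel}
For $k\ge3$, $\hcL_k\le\hcL_{k-1}-s_k^2$. For $k\ge2$, $\|\Delta\cQ^k\|+\|\nabla\cL(\cQ^k)\|\le Cs_k$.
\end{lemma}

\begin{proof}
For $k\ge2$, the identity $\Delta V_N^k=\Delta\Lambda_N^k=\beta_NR_N^k$ reads $(1+\beta_N)V_N^k=V_N^{k-1}+\beta_NW_N^kV_{N-1}^k$. For $k\ge3$, taking differences gives
\[
(1+\beta_N)\Delta V_N^k=\Delta V_N^{k-1}+\beta_N(P_N^k+T_N^k).
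\]
By convexity of the squared norm,
\[
2g_k\le(1+\beta_N)g_k\le g_{k-1}+\beta_N\|P_N^k+T_N^k\|^2\le g_{k-1}+4e_k.
\]
Thus $\hcL_k-\hcL_{k-1}\le-e_k/2+(4e_k-g_k)/16=-s_k^2$.

The bound $\|\Delta\cQ^k\|\le Cs_k$ follows from the definitions and $\Delta\Lambda_N^k=\Delta V_N^k$. By \eqref{eq:precond}, $\nabla_b\cL=-\mathsf D_b\Delta x_b^k$ at a point within distance $\|\Delta\cQ^k\|$ of $\cQ^k$. The operators $\mathsf D_b$ are uniformly bounded, $\nabla\cL$ is Lipschitz on bounded sets, and $\nabla_{\Lambda_i}\cL(\cQ^k)=\Delta\Lambda_i^k/\beta_i$. Hence $\|\nabla\cL(\cQ^k)\|\le C\|\Delta\cQ^k\|$.
\end{proof}

\subsection{Completion of the proof}

Let $\cQ^*$ be a critical point such that $r_k:=\hcL_k-\cL(\cQ^*)\ge0$ for all $k\ge2$, and take $\mathcal B$ and $\theta$ from \eqref{eq:loj}. Constants may now also depend on $\cQ^*$. Suppose that $k\ge2$ and $\cQ^k\in\mathcal B$. Since $s_k$ is uniformly bounded and $2\theta\ge1$, Lemma \ref{lem:rel} gives
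\begin{equation}\label{eq:rk}
r_k^\theta\le|\cL_k-\cL(\cQ^*)|^\theta+s_k^{2\theta}\le Cs_k.
\end{equation}
By concavity of $t\mapsto t^{1-\theta}$,
\[
s_{k+1}^2\le r_k-r_{k+1}\le\frac{r_k^\theta}{1-\theta}\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big)\le Cs_k\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big).
\]
Hence $2s_{k+1}\le s_k+C(r_k^{1-\theta}-r_{k+1}^{1-\theta})$. If $l\ge2$ and $\cQ^l,\dots,\cQ^K\in\mathcal B$, summation yields
\begin{equation}\label{eq:length}
\sum_{k=l+1}^{K+1}\|\Delta\cQ^k\|\le C\big(s_l+r_l^{1-\theta}\big).
\end{equation}
By induction on $K$, if $\|\cQ^l-\cQ^*\|+C(s_l+r_l^{1-\theta})$ is less than the radius of $\mathcal B$, then all later iterates stay in $\mathcal B$ and \eqref{eq:length} holds with $K=\infty$.

\medskip
{\bf (a)} The sequence $\hcL_k$ is bounded below, so $s_k\to0$ by Lemma \ref{lem:rel}. Let $\cQ^*$ be an accumulation point of $\{\cQ^k\}$. It is critical, and $\hcL_k$ decreases to $\cL(\cQ^*)=F(W^*)$. The smallness condition above therefore holds for some $l$, and \eqref{eq:length} proves (a).

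\medskip
{\bf (b)} Since $\Psi_k\to F(W^*)\ge0$, Lemma \ref{lem:descent} gives $\sum_{k\ge2}e_k\le12E$. It remains to note that $A_k=\sum_{i<N}\beta_i\|R_i^k\|^2$.

\medskip
{\bf (c)} By \eqref{eq:rk}, $r_{k-1}-r_k\ge c\,r_k^{2\theta}$ for large $k$ and some $c>0$. If some $r_k$ vanishes, the sequence is eventually constant, so assume otherwise. If $\theta=1/2$, then $r_k$ decays geometrically. So do $s_k\le r_{k-1}^{1/2}$ and $\|\cQ^k-\cQ^*\|$.

If $\theta>1/2$, then $r_k^{1-2\theta}-r_{k-1}^{1-2\theta}$ is bounded below by a positive constant for large $k$. Indeed, it is at least $(2\theta-1)c\,4^{-\theta}$ when $r_k\ge r_{k-1}/2$, and at least $(2^{2\theta-1}-1)r_2^{1-2\theta}$ otherwise. Thus $r_k=\mathcal O(k^{-1/(2\theta-1)})$, where $1/(2\theta-1)>1$. For either range of $\theta$,
\[
\|\nabla\cL(\cQ^k)\|^2\le Cs_k^2\le Cr_{k-1}=\mathcal O(k^{-1-\delta})\quad\text{for some }\delta>0.
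\]

The map $(W,V)\mapsto(W,R)$ is a $C^2$ diffeomorphism, inverted by the recursion $V_i=\sigma_i(W_iV_{i-1})-R_i$. In the new coordinates,
\[
\cL=\tilde f(W,R)+\langle\Lambda,R\rangle+\sum_i\tfrac{\beta_i}2\|R_i\|^2,\qquad\tilde f(W,0)=F(W).
\]
On bounded sets we thus have $\|\nabla F(W)\|\le\|\nabla_W\tilde f(W,R)\|+C\|R\|\le C\|\nabla\cL\|$, which gives the rate for $\nabla F$. In the coordinates $(W,R,\Lambda)$, the Hessian of $\cL$ at $\cQ^*$ has the form
\[
\begin{pmatrix}\nabla^2F(W^*)&\ast&0\\ \ast&\ast&I\\0&I&0\end{pmatrix}.
\]
It is nonsingular if $\nabla^2F(W^*)$ is. In that case, Taylor's formula gives \eqref{eq:loj} with $\theta=1/2$.

\medskip
{\bf (d)} Now let $\cQ^*$ be any KKT point with $F(W^*)=\min F\le E/4$. Then $\|W^*\|^2\le E/(2\lambda)$, and \eqref{eq:kkt} gives
\[
\frac{\|\Lambda_j^*\|^2}{2\beta_j}\le2^{-14}\,\frac{\|\Lambda_{j+1}^*\|^2}{2\beta_{j+1}}\quad(j<N),\qquad
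\frac{\|\Lambda_N^*\|^2}{2\beta_N}\le F(W^*).
\]
So $S(\cQ^*)\le\frac54F(W^*)$ and $\cE(\cQ^*)+S(\cQ^*)\le\frac72F(W^*)<E$. Every $\cQ^0$ near $\cQ^*$ is therefore $E$-admissible. By (a), the corresponding $\hcL_k$ decreases to a value of $F$, so $r_k\ge0$ for $k\ge2$. As $\cQ^0\to\cQ^*$, continuity gives $\cQ^1,\cQ^2\to\cQ^*$ and $s_2,r_2\to0$. Then \eqref{eq:length} with $l=2$ shows that $\sup_k\|\cQ^k-\cQ^*\|\to0$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{A necessary condition for stability}

\begin{lemma}\label{lem:trace}
Let $m$ be the number of scalar entries of $\cQ$. There is $c_m>0$, depending only on $m$, with the following property. For any $\lambda,\beta_1,\dots,\beta_N>0$, any stable KKT point $\cQ^*=(W,V,\Lambda)$, and any $j<N$ with $\operatorname{rank}V_j<d_j$,
\[
\lambda\beta_j\ge c_m\|G_{j+1}\|_2^2.
\]
\end{lemma}

\begin{proof}
{\bf 1) Linearization.} Let $\tau_i$, $B_i$ and $\mathsf D_b$ denote their values at $\cQ^*$. Give the primal perturbations $x=(w,v)$, with $v_0:=0$, the norm obtained by summing the forms \eqref{eq:metric}:
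\[
\|x\|_{\mathsf D}^2=\lambda\|w\|^2+\|v_N\|^2+\sum_{i=1}^N\beta_i\big(\tau_i\|w_iV_{i-1}\|^2+\tau_i\|W_iv_{i-1}\|^2+\|v_i\|^2\big).
\]
In each block choose coordinates that are orthonormal for this norm, and write the perturbation of $\Lambda_i$ as $\sqrt{\beta_i}\,y_i$. In these coordinates, let $\mathsf H$ be the primal Hessian of $\cL$ at $\cQ^*$ and let $\mathsf C$ be the Jacobian of $(\sqrt{\beta_i}R_i)_{i}$. Let $\mathsf L$ be the strictly lower block triangular part of $\mathsf H$, with blocks in the update order, and put $\mathsf K:=(I+\mathsf L)^{-1}$.

In \eqref{eq:precond}, the factor $\mathsf D_b^{-1}$ is continuous, while $\nabla_b\cL$ is $C^1$ and vanishes at $\cQ^*$. By induction over the blocks, the iteration map is differentiable at $\cQ^*$, and its derivative $\mathsf J$ is given by
\[
x^+=x-\mathsf K(\mathsf Hx+\mathsf C^Ty),\qquad y^+=y+\mathsf Cx^+.
\]
Consequently,
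\begin{equation}\label{eq:trace}
\tr\mathsf J=m-\tr\big(\mathsf K(\mathsf H+\mathsf C^T\mathsf C)\big).
\end{equation}

Stability forces all eigenvalues of $\mathsf J$ into the closed unit disk. To see this, suppose otherwise. Write $\cQ-\cQ^*=p+p'$ according to the eigenvalues outside and within that disk. Choose norms with $\|\mathsf Jp\|\ge a\|p\|$ and $\|\mathsf Jp'\|\le b\|p'\|$, where $a>b>1$. Near $\cQ^*$, the iteration preserves the cone $\|p'\|\le\|p\|$ and multiplies $\|p\|$ by at least $(a+b)/2$ on it. This contradicts stability. Hence $\tr\mathsf J\le m$.

{\bf 2) Splitting the Hessian.} Put $z_i:=w_iV_{i-1}+W_iv_{i-1}$, and evaluate $\sigma_i'$ and $\sigma_i''$ at $W_iV_{i-1}$. Since $R=0$ at $\cQ^*$, we have
\[
\langle x,\mathsf Hx\rangle=\langle x,\mathsf H^0x\rangle+2\sum_{i=2}^N\langle G_i,w_iv_{i-1}\rangle,
\]
where the symmetric matrix $\mathsf H^0$ is defined by
\[
\langle x,\mathsf H^0x\rangle=\lambda\|w\|^2+\|v_N\|^2+\sum_{i=1}^N\Big(\beta_i\|\sigma_i'\odot z_i-v_i\|^2+\langle\Lambda_i\odot\sigma_i'',z_i\odot z_i\rangle\Big).
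\]
For $i<N$, the identity $\Lambda_i/\beta_i=\sigma(W_iV_{i-1})-B_i$ gives $L_1^2+L_2\|\Lambda_i\|_{\max}/\beta_i\le\tau_i$. So the $i$-th summand has absolute value at most $\beta_i(\sqrt{\tau_i}\|z_i\|+\|v_i\|)^2$. This bound also holds for $i=N$, and for the first term of each summand alone. The Cauchy--Schwarz inequality gives
\[
\|\mathsf H^0\|_2\le3,\qquad\|\mathsf C^T\mathsf C\|_2\le3.
\]
Let $\Gamma$ be the matrix, from the $w$-coordinates to the $v$-coordinates, of the bilinear form $\sum_i\langle G_i,w_iv_{i-1}\rangle$. Then $\mathsf H_{vw}=\mathsf H^0_{vw}+\Gamma$, while $\mathsf H_{ww}=\mathsf H^0_{ww}$ and $\mathsf H_{vv}=\mathsf H^0_{vv}$.

{\bf 3) The trace.} Distinct weight blocks do not interact in $\cL$, and all of them are updated before the $V$-blocks. Therefore
\[
\mathsf K=\begin{pmatrix}I&0\\-\mathsf K_v\mathsf H_{vw}&\mathsf K_v\end{pmatrix},\qquad\mathsf K_v:=(I+\mathsf L_{vv})^{-1}.
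\]
The matrix $\mathsf L_{vv}$ is nilpotent with entries bounded by $3$, so $\|\mathsf K_v\|$ is bounded in terms of $m$ only. Expanding \eqref{eq:trace}, we obtain
\[
\tr\mathsf J\ge\tr(\mathsf K_v\Gamma\Gamma^T)-C_m(1+\|\Gamma\|),
\]
where $C_m$ depends only on $m$. Since $\Gamma$ maps the block $w_i$ into the block $v_{i-1}$, the matrix $\Gamma\Gamma^T$ is block diagonal. The diagonal blocks of $\mathsf K_v$ are identities, so $\tr(\mathsf K_v\Gamma\Gamma^T)=\|\Gamma\|^2$. The inequality $\tr\mathsf J\le m$ now gives $\|\Gamma\|^2\le1/c_m$ for some $c_m>0$ depending only on $m$.

{\bf 4) A test direction.} Take a unit vector $\xi$ with $\xi^TV_j=0$. By \eqref{eq:kkt}, $W_{j+1}\xi=0$. Let $p,q$ be unit vectors with $p^TG_{j+1}q=\|G_{j+1}\|_2$. The perturbations $w_{j+1}=p\xi^T$ and $v_j=\xi q^T$ have $\mathsf D$-norms $\sqrt\lambda$ and $\sqrt{\beta_j}$, and $\langle G_{j+1},w_{j+1}v_j\rangle=\|G_{j+1}\|_2$. Hence $\|G_{j+1}\|_2^2\le\lambda\beta_j\|\Gamma\|^2\le\lambda\beta_j/c_m$.
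\end{proof}

\subsection{Construction of the data}

Put $r:=(72N\lambda)^{-1/2}$, $\varepsilon:=(4/r)^N$, $\omega:=\lambda^{-1/2}$ and $\eta:=1/\sqrt3$. Then $\varepsilon=b_N\omega^{-N}$ with $b_N:=4^N(72N)^{N/2}$. Take $\lambda_0$ so small that $r\ge4^N$ for $\lambda\le\lambda_0$. In particular, $\varepsilon<1<\omega$. Let
\[
X:=\begin{pmatrix}0&0&\varepsilon\\ a&a&a\end{pmatrix},\qquad a:=\sqrt{(1-\varepsilon^2)/3},\qquad Y:=(\eta,-\eta,\eta),
\]
so that $\|X\|=\|Y\|=1$. Write $\phi(t)$ for the output of the network at the input $(t,a)^T$. Then
\begin{equation}\label{eq:F}
\begin{aligned}
F(W)&=\tfrac13+\phi(0)^2+\tfrac12(\phi(\varepsilon)-\eta)^2+\tfrac\lambda2\|W\|^2\\
&\ge\tfrac13+\tfrac13\big(\phi(\varepsilon)-\phi(0)-\eta\big)^2+\tfrac\lambda2\|W\|^2.
\end{aligned}
\end{equation}

{\bf (a)} By \eqref{eq:F}, a constant output gives $F\ge\frac13+\frac19=\frac{16}{36}$. For the upper bound, let $\zeta_i:=(1,-1,0,\dots,0)^T\in\mathbb R^{d_i}$ and take
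\[
W_1=r\zeta_1(1,0),\qquad W_i=r\zeta_i\zeta_{i-1}^T\quad(1<i<N),\qquad W_N=r'\zeta_{N-1}^T.
\]
Then $\phi(t)=r'y_{N-1}$, where $y_0=t$ and $y_i=\tanh(ry_{i-1}/2)$. In particular, $\phi(0)=0$. For $t=\varepsilon$ and $1\le i<N$, we have $0<ry_{i-1}\le r^{N-1}\varepsilon\le1$. Since $\tanh(z/2)\ge z/4$ on $[0,1]$, it follows that $y_{N-1}\ge(r/4)^{N-1}\varepsilon=4/r$. Some $r'\in(0,r]$ therefore gives $\phi(\varepsilon)=\eta$. As $\|W\|^2\le4Nr^2$, we get $F(W)\le\frac13+\frac1{36}$.

\medskip
{\bf (b)} Consider a stable KKT point with $F(W)\le15/36$. By \eqref{eq:F},
\[
\|W\|\le\omega,\qquad\phi(\varepsilon)-\phi(0)\ge\eta-\tfrac12>\tfrac1{14}.
\]
Let $z_i(t)$ be the pre-activation of layer $i$ at the input $(t,a)^T$, so that $z_N=\phi$. Since $|\sigma'|,|\sigma''|\le1$, we have
\[
\|z_i'\|\le\omega^i,\qquad z_1''=0,\qquad\|z_{i+1}''\|\le\omega\big(\|z_i''\|+\|z_i'\|^2\big).
\]
Induction gives $\|z_i''\|\le(i-1)\omega^{2i-1}$. By Taylor's formula, after decreasing $\lambda_0$ if necessary,
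\[
\varepsilon\phi'(0)\ge\frac1{14}-\frac N2\varepsilon^2\omega^{2N-1}=\frac1{14}-\frac{Nb_N^2}{2\omega}\ge\frac1{20}.
\]
Let $h_i$ be the gradient of the output with respect to the pre-activation of layer $i$, at $t=0$. The chain rule gives $\phi'(0)=\langle h_i,z_i'(0)\rangle$, and hence $\|h_i\|\ge\omega^{N-i}/(20b_N)$.

By \eqref{eq:kkt}, the first two columns of $G_i$ are $(\phi(0)-\eta)h_i$ and $(\phi(0)+\eta)h_i$. So $\|G_i\|_2\ge\eta\|h_i\|$. Finally, the first two columns of $V_j$ coincide, so $\operatorname{rank}V_j\le2<d_j$ for $1\le j<N$. Lemma \ref{lem:trace} yields
\[
\beta_j\ge\frac{c_m}\lambda\cdot\frac{\omega^{2(N-j-1)}}{1200\,b_N^2}=\frac{c_m}{1200\,b_N^2}\,\lambda^{-(N-j)}.
\]
Since $n=3$, the number $m$ depends only on the architecture. \qed

\section{Proof of Theorem \ref{thm:div}}

Write $\beta:=\beta_1$ and $\varphi(z):=\tanh(z/4)$, and let $\mathbf 1$ be the $2\times2$ matrix of ones. We take $0<x\le1$ and $x<4\lambda$. All constants in this proof, and all further restrictions on $x$, depend only on $\lambda$ and $\beta$.

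{\bf 1) Reduction to scalars.} We have
\[
\sigma(z\nu\nu^T)=\tfrac12\mathbf 1+\varphi(z)\nu\nu^T,\qquad\sigma'(z\nu\nu^T)=\varphi'(z)\mathbf 1,\qquad\mathbf 1\nu=0.
\]
Also $B_2^0=0$, and $B_2^k=Y$ for $k\ge1$ by \eqref{eq:dual} and $\beta_2=1$. Substitution into \eqref{eq:alg} shows that the iterates have the form
\[
W_1^k=(z_k/x)\nu,\qquad W_2^k=w_k\nu^T,\qquad V_1^k=\tfrac12\mathbf 1+v_k\nu\nu^T,\qquad\Lambda_1^k=\beta u_k\nu\nu^T.
\]
Here $z_0=ax$, $v_0=\varphi(z_0)$, $u_0=0$, and for $k\ge1$,
\begin{equation}\label{eq:z}
(\lambda+\beta\tau_1^kx^2)z_k=\beta x^2\big[\tau_1^kz_{k-1}-(\varphi(z_{k-1})-v_{k-1}+u_{k-1})\varphi'(z_{k-1})\big].
\end{equation}
The first iteration gives $w_1=u_1=0$, $v_1=\varphi(z_1)$ and $0<|z_1|\le1$. For $k\ge2$ we have $w_k=v_{k-1}/(\lambda+v_{k-1}^2)$, and $p_k:=(v_k,u_k)^T$ satisfies
\begin{equation}\label{eq:p}
p_k=M_kp_{k-1}+\varphi(z_k)\begin{pmatrix}\alpha_k\\1-\alpha_k\end{pmatrix},\qquad
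M_k:=\begin{pmatrix}\gamma_k&\alpha_k\\-\gamma_k&1-\alpha_k\end{pmatrix},
\end{equation}
where
\[
\alpha_k:=\frac\beta{\beta+w_k^2},\qquad\gamma_k:=\frac1{(\lambda+v_{k-1}^2)(\beta+w_k^2)}.
\]

{\bf 2) Uniform bounds.} Since $|w_k|\le1/(2\sqrt\lambda)$, we have $\alpha_k\ge\alpha$ for a constant $\alpha>0$. Moreover, $|\gamma_kv_{k-1}|=|w_k|/(\beta+w_k^2)\le1/(2\sqrt\beta)$. Thus
\[
|u_k|\le(1-\alpha)(1+|u_{k-1}|)+\frac1{2\sqrt\beta},\qquad|v_k|\le1+|u_{k-1}|+\frac1{2\sqrt\beta}.
\]
So $p_k$ and $\tau_1^k$ are bounded by constants. The matrices $M_k$ are bounded, and $\det M_k=\gamma_k$ is bounded away from zero. Hence $\|M_kp\|\ge c\|p\|$ for all $p$, with a constant $c>0$.

{\bf 3) An invariant cone.} We claim that, for small $x$, all $k\ge1$ satisfy $p_k\ne0$ and $|z_k|\le5\|p_k\|$. This holds for $k=1$, because $|\varphi(z)|\ge|z|/5$ on $[-1,1]$. If it holds for $k-1$, then \eqref{eq:z} and \eqref{eq:p} give
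\begin{equation}\label{eq:cone}
|z_k|+\|p_k-M_kp_{k-1}\|\le Cx^2\|p_{k-1}\|.
\end{equation}
When $Cx^2\le c/2$, we get $\|p_k\|\ge\frac c2\|p_{k-1}\|\ge|z_k|$. This proves the claim, and \eqref{eq:cone} holds for all $k\ge2$.

{\bf 4) Nonconvergence.} Suppose that $\cQ^k$ converges. Its limit is a KKT point, so the limits of the scalars satisfy
\[
v=\varphi(z),\qquad w=\frac v{\lambda+v^2},\qquad\beta u=w(wv-1),\qquad\lambda z=-\beta x^2u\varphi'(z).
\]
Hence $\beta|u|\le|w|\le|z|/(4\lambda)$ and $\lambda|z|\le x^2|z|/(16\lambda)$. As $x<4\lambda$, this forces $z=v=w=u=0$. Therefore $p_k\to0$, and
\[
M_k\to M:=\begin{pmatrix}\gamma&1\\-\gamma&0\end{pmatrix},\qquad\gamma:=\frac1{\lambda\beta}>1.
\]
The eigenvalues of $M$ solve $\mu^2-\gamma\mu+\gamma=0$. For $\gamma<4$ both have modulus $\sqrt\gamma>1$. For $\gamma\ge4$ both are real and exceed $1$, since $(\mu_1-1)(\mu_2-1)=1$ and $\mu_1+\mu_2>2$.

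There are thus a norm $|\cdot|_*$ and a number $\epsilon>0$, depending only on $\gamma$, such that $|Mp|_*\ge(1+3\epsilon)|p|_*$ for all $p$. If $x$ is small enough, \eqref{eq:cone} gives $|p_k|_*\ge(1+\epsilon)|p_{k-1}|_*>0$ for all large $k$. This contradicts $p_k\to0$. \qed

\end{document}
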